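# Can Score Matching Learn Hawkes Processes in High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching was brought to point processes to avoid an intensity integral that is intractable in high dimensions. For Hawkes processes, the existing guarantees do not reach that regime. The intensity is a mixture over unobserved parents, so the normalizing constant of the triggering kernel does not cancel from the score. We remove this obstacle by a dimension-free declustering theorem. From one trajectory of length $T$, the integral of any bounded function against a translation-invariant kernel with unit memory can be estimated with error $O(n^{-1/2})$, where $n=T\min(1,m)$ and $m$ is the background rate. The constant depends only on a bound on the branching ratio. No smoothness of the kernel and no model for the spatial background are needed, and the rate is optimal. As a consequence, weighted score matching learns energy-based kernels in time polynomial in the dimension, although their intensity integral is NP-hard to approximate. For sparse pairwise energies in dimension $d$, it attains the minimax rate $\sqrt{(\log d)/n}$.

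## 1 Introduction

In a spatio-temporal Hawkes process [11, 12], each event triggers later events, displaced in time and space according to a triggering kernel. The spatial coordinate may be a position or a feature vector of large dimension $d$. The likelihood then contains an integral over $d+1$ dimensions.

Score matching [14] has been proposed as a way around this integral [18, 23, 26]. Cao, Meng, Ke and Zhou [5] found that the earlier objectives omit boundary terms. They repaired them with weights and proved a convergence rate for temporal processes. Cao, Zhang and Zhou [6] extended the method to spatio-temporal processes. Both papers are motivated by the curse of dimensionality, but neither shows that the sample size or the running time is polynomial in $d$. For independent observations, such a guarantee was obtained by Pabbaraju et al. [21].

Their argument would apply to a Hawkes kernel if the parent of each event were known. Separating triggered events from background events is called declustering, and is usually done by iteratively fitting the whole intensity [27]. The nonparametric and semiparametric theory of Hawkes processes is mostly temporal [8, 9, 10, 22]. The closest spatio-temporal result is that of Miscouridou and Sulem [20], who obtain posterior contraction rates from repeated sequences. They allow the background to vary in time, but the dimension is fixed, and the background must be bounded away from zero and as smooth as the kernel.

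We show that averages over parent–child pairs can be estimated without fitting any model. The starting point is the classical fact that the covariance of a Hawkes process determines its kernel through a Wiener–Hopf factorization [1, 2, 11]. Inverting this relation frequency by frequency does not give a dimension-free bound, since a bounded function need not have summable Fourier coefficients. We instead work in the algebra of finite measures. There the empirical covariance need not approach its mean in norm, so we replace the factorization by polynomials and estimate these without bias. Convolution logarithms were used for compound Poisson laws in [3], and unbiased estimation of an approximating polynomial goes back to [17].

The results are as follows. **(1)** Every bounded linear functional of the kernel is estimable at rate $n^{-1/2}$, uniformly over the dimension, the background and the kernel (Theorem 4.1). This gives an oracle inequality for arbitrary classes of kernels (Corollary 4.2). **(2)** Declustered score matching learns energy-based kernels in polynomial time (Theorems 4.4 and 4.5). To our knowledge, this is the first such guarantee for a self-exciting process with an intractable intensity integral. **(3)** Matching lower bounds show that $n$ is the correct effective sample size (Theorem 4.6).

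## 2 Preliminaries

### 2.1 Hawkes Process

Let $\mathbb X$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. On the torus, $dx$ has total mass one. Immigrants arrive as a Poisson process with intensity $dt\,\mu(dx)$ on $[0,\infty)\times\mathbb X$. Independently, each event $z$ has children $z+y$, where the displacements $y=(\tau,x)$ form a Poisson process with intensity measure $g$. We observe all events up to time $T$, without parent labels. When $\mu$ and $g$ have densities, the conditional intensity is
$$\lambda(t,x)=\mu(x)+\sum_{t_i<t}g(t-t_i,x-x_i).\tag{1}$$

**Assumption 2.1.** The background $\mu$ is any nonnegative measure of mass $m\in(0,\infty)$. The kernel $g$ is *admissible*: it is a nonnegative measure on $(0,1]\times\mathbb X$ of mass $\rho\le\bar\rho$, where $\bar\rho\in(0,1)$ is known.

Thus the unit of time is a known bound on the memory. We put
$$n=T\min(1,m).$$
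Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\bar\rho$.

### 2.2 Convolution of Measures

The finite complex measures on $\mathbb R\times\mathbb X$ form a commutative Banach algebra under convolution and the total variation norm $\|\cdot\|$. **All products and powers of measures below are convolutions.** The unit is the point mass $\delta$ at the origin. We write $\check\kappa$ for the reflection of $\kappa$ through the origin, $[\kappa]_I$ for its restriction to $I\times\mathbb X$, and $\kappa(F)=\int F\,d\kappa$.

For a polynomial $P(\zeta)=\sum_{j\le k}p_j\zeta^j$, define the U-statistic
$$P\langle\gamma_1,\dots,\gamma_k\rangle=\sum_{j=0}^kp_j\binom kj^{-1}\sum_{I\subset\{1,\dots,k\},\,|I|=j}\ \prod_{i\in I}\gamma_i .$$

### 2.3 Weighted Score Matching

On $(0,1]\times\mathbb T^d$, a *monomial of degree at most $D$* is a function $\tau^j\cos(\omega\cdot x)$ or $\tau^j\sin(\omega\cdot x)$ with $0\le j\le D$, $\omega\in\mathbb Z^d$ and $\|\omega\|_1\le D$. Let $\phi$ be the vector of nonconstant monomials, using one frequency from each pair $\pm\omega$. Its length is $r\le(D+1)(2d+1)^D$. The energy-based model is
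$$g=\rho\,q_{\theta^*},\qquad q_\theta=e^{\theta^\top\phi}/Z(\theta),\qquad\|\theta^*\|_\infty\le W,\quad W\ge1,\tag{2}$$
where $Z(\theta)$ makes $q_\theta$ a probability density. These kernels may be multimodal and need not separate in time and space.

Write $\partial_0=\partial_\tau$ and $\partial_i=\partial_{x_i}$. As in [5, 15], we use a weight that vanishes at the boundary: $h_0=\tau(1-\tau)$, and $h_i=1$ for $i\ge1$. The implicit weighted score matching objective for $g$ is $\frac12\theta^\top\Gamma\theta+b^\top\theta$, where
$$\Gamma=g\Big(\sum_{i=0}^dh_i\,\partial_i\phi\,\partial_i\phi^\top\Big),\qquad b=g\Big(\sum_{i=0}^d\partial_i(h_i\partial_i\phi)\Big).\tag{3}$$
Integration by parts gives $\Gamma\theta^*=-b$. We have no samples from $g$ with which to estimate (3).

## 3 Score Matching for High-Dimensional Hawkes Processes

### 3.1 Obstacles for Likelihood and Autoregressive Score Matching

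The following is an elementary analogue of the hardness result in [21].

**Proposition 3.1.** *For $D=2$ and $\|\theta\|_\infty\le d^3$, approximating $Z(\theta)$ within a factor $2^d$ is NP-hard.*

This constant appears in the likelihood, and also in the autoregressive scores. If the kernel is parametrized as $e^{\theta_0+\theta^\top\phi}$, the temporal score $\partial_t\log\bar\lambda-\bar\lambda$ requires $\bar\lambda=\int\lambda\,dx$. If it is parametrized as $\rho q_\theta$, then $Z(\theta)$ stays in the spatial score $\nabla_x\log\lambda$, because (1) is a sum. Treating $Z$ as a free parameter leaves a nonconvex mixture problem that also requires a model for $\mu$.

### 3.2 Declustering

Let $\mathcal C$ be the counting measure of a cluster, that is, of an event at the origin and all its descendants. For $a>0$ put
$$\Sigma_g=(\delta-g)^{-1}(\delta-\check g)^{-1},\qquad\log(a\Sigma_g)=(\log a)\delta+\sum_{j\ge1}\frac{g^j+\check g^j}{j}.$$
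The Wiener–Hopf factorization takes the following form.

**Proposition 3.2.** *We have $\mathbb E[\mathcal C\check{\mathcal C}]=\Sigma_g/(1-\rho)$. For every $a>0$, the measure $L=[\log(a\Sigma_g)]_{(0,1]}$ satisfies $g=[\delta-e^{-L}]_{(0,1]}$.*

We replace the logarithm and the exponential by polynomials. Let $\rho_1=(1+\bar\rho)/2$ and
$$\mathcal K_0=\Big\{\frac a{(1-z)(1-z')}:\ \tfrac12\le a\le2,\ |z|,|z'|\le\rho_1\Big\}\subset\mathbb C .$$
This compact set avoids $0$, and its arguments are at most $2\arcsin\rho_1<\pi$ in absolute value. It therefore lies in the interior of a sector
$$\mathcal K=\{r_1\le|\zeta|\le r_2,\ |\arg\zeta|\le\varphi\},\qquad r_1>0,\ \varphi<\pi .$$
The complement of $\mathcal K$ is connected. By Runge's theorem and conjugation symmetry, there is a real polynomial $p$, depending only on $\bar\rho$, with $|1-\zeta p(\zeta)|\le\frac12$ on $\mathcal K$. For an integer $k$, set $l=\lfloor k/(1+\deg p)\rfloor$ and
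$$P(\zeta)=\int_1^\zeta\frac{1-(1-up(u))^l}{u}\,du,\qquad Q(\zeta)=-\sum_{j=1}^k\frac{(-\zeta)^j}{j!}.$$
Both are polynomials of degree at most $k$. Integrating along paths in $\mathcal K$ shows that, for some $c_1=c_1(\bar\rho)\in(0,1]$,
$$\sup_{\zeta\in\mathcal K}\big(|P(\zeta)-\log\zeta|+|P'(\zeta)-1/\zeta|\big)\le Ce^{-c_1k}.\tag{4}$$
We take $k=\lceil K\log(3+T)\rceil$, with $K=K(\bar\rho)$ large enough that $e^{-c_1k}$ and $\bar\rho^{k/2}$ are at most $1/T$.

**The estimator.** Fix an odd integer $B$. Cut $[0,T]$ into $B(2k^2+1)$ blocks of equal length $2w$. A *window* is the counting measure of the events in the second half of a block, shifted in time to $[0,w]$. Divide the windows into $B$ equal groups. Within a group, label them $N_0$ and $N_{ij},N'_{ij}$ for $1\le i,j\le k$. Put $\nu=\max(1,\|N_0\|)$ and $Y_{ij}=N_{ij}-N'_{ij}$, and compute
$$\gamma_{ij}=\frac1{2\nu}\big[Y_{ij}\check Y_{ij}\big]_{[-k,k]},\tag{5}$$
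$$L_i=\big[P\langle\gamma_{i1},\dots,\gamma_{ik}\rangle\big]_{(0,1]},\qquad\tilde g=\big[Q\langle L_1,\dots,L_k\rangle\big]_{(0,1]}.\tag{6}$$
Finally, $\hat g(F)$ is the median of $\tilde g(F)$ over the $B$ groups.

The difference $Y_{ij}$ gives each cluster a random sign. Pairs of events from different clusters then cancel in expectation, whatever $\mu$ is.

### 3.3 Declustered Score Matching

For computation we use a time grid of mesh $\eta$, where $1/\eta$ is an integer. The *grid estimator* replaces each $\gamma_{ij}$ by its image under the rounding map $\mathrm{rd}(\tau,x)=(\eta\lceil\tau/\eta\rceil,x)$. Space is not discretized.

Each integrand in (3) is a linear combination of monomials $F$ of degree at most $2D$. Replacing each $g(F)$ by its grid estimate gives $\hat\Gamma$ and $\hat b$. The declustered score matching estimator is
$$\hat\theta=-\hat\Gamma^{-1}\hat b,\qquad\hat\rho=\hat g(1).\tag{7}$$

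## 4 Theoretical Analysis

### 4.1 Dimension-Free Error Bound

**Theorem 4.1.** *There are constants $C_0,C_1\ge1$, depending only on $\bar\rho$, with the following property. Let $\mathcal F$ be a finite family of Borel functions from $(0,1]\times\mathbb X$ to $[-1,1]$. Let $\alpha\in(0,\frac12]$, and let $B$ be the least odd integer above $8\log(|\mathcal F|/\alpha)$. Suppose that Assumption 2.1 holds and*
$$n\ge C_0B\log^5(3+T+m).\tag{8}$$
*Then, with probability at least $1-\alpha-1/T$,*
$$\max_{F\in\mathcal F}|\hat g(F)-g(F)|\le\varepsilon:=C_1\sqrt{B/n}.$$

Up to a constant, this is the bound that Hoeffding's inequality gives for $n$ independent, labelled parent–child pairs. It applies to any finite family of bounded losses, including score matching losses of neural networks. It also gives estimates in total variation, through the minimum distance method of Yatracos [25].

In the rest of this section, $B$ and $\varepsilon$ are those of Theorem 4.1 for the indicated family. Condition (8) is assumed in every upper bound, and these bounds hold with probability at least $1-\alpha-1/T$.

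**Corollary 4.2.** *Given any admissible kernels $g_1,\dots,g_M$, a family of at most $M^2$ functions yields an index $\hat\jmath$ with*
$$\|g_{\hat\jmath}-g\|\le3\min_j\|g_j-g\|+2\varepsilon .$$

For example, let $\mathcal G_\sigma$ consist of the admissible kernels on $(0,1]\times\mathbb T^d$ with density in the unit ball of the Hölder space $C^\sigma$. It has $u$-nets of log-cardinality $O(u^{-(d+1)/\sigma})$ [16]. For fixed $\sigma,d,\alpha$, we obtain the rate $n^{-\sigma/(2\sigma+d+1)}$ once $n^{2\sigma/(2\sigma+d+1)}$ exceeds a constant multiple of $\log^5(3+T+m)$. There is no logarithmic loss, and $\mu$ may be singular.

### 4.2 Polynomial-Time Learning

Running time counts real arithmetic operations, roundings and evaluations of sine and cosine.

**Proposition 4.3.** *Suppose that, for some $V\ge1$,*
$$\|\delta_{(t,0)}\,g-g\|\le V|t|\quad\text{for all }t,\tag{9}$$
*where $\delta_z$ is the point mass at $z$. Take $1/\eta=\lceil VT\rceil$. For a family of monomials, the grid estimator satisfies Theorem 4.1, with an additional error $j/T$ for a monomial containing $\tau^j$. Its running time is polynomial in $d,T,V,B,|\mathcal F|$, the degree and the number of events.*

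**Theorem 4.4.** *For each $D\ge1$ there is an exponent $D'$ with the following property. Assume model (2), with any background. Let $\mathcal F$ consist of the monomials of degree at most $2D$, and take $V=5DrW$. If $\varepsilon\le\rho(2dW)^{-D'}$, then the estimator (7) satisfies*
$$\|\hat\theta-\theta^*\|_1+\|\hat\rho\,q_{\hat\theta}-g\|\le(2dW)^{D'}\,\varepsilon/\rho .$$
*For fixed $D$, its running time is polynomial in $d,W,T$ and the number of events.*

Here $B=O(\log(2d/\alpha))$ for fixed $D$. So the kernels of Proposition 3.1 are learned in total variation with $n$ and running time polynomial in $d$. No mixing or isoperimetric condition is imposed on $q_{\theta^*}$.

Sparsity reduces the dependence on $d$ to a logarithm. Suppose that the spatial marginal of $g/\rho$ has density proportional to
$$\exp\Big(\sum_{i<j}J_{ij}\cos(x_i-x_j)\Big),\tag{10}$$
where $J$ is symmetric with zero diagonal, $|J_{ij}|\le W$, and each row has at most $s$ nonzero entries, with $s,W\ge1$. For $j,l\ne i$ put
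$$\Gamma^{(i)}_{jl}=g\big(\sin(x_i-x_j)\sin(x_i-x_l)\big),\qquad b^{(i)}_j=g\big(\cos(x_i-x_j)\big).$$
We estimate these from the time-independent monomials of degree at most $4$. In the manner of [4, 19], the row $\hat J_i$ solves the linear program
$$\min\|u\|_1\quad\text{subject to}\quad\|\hat\Gamma^{(i)}u-\hat b^{(i)}\|_\infty\le(1+sW)\varepsilon .$$

**Theorem 4.5.** *Under (9) and (10), $\ \max_{i\neq j}|\hat J_{ij}-J_{ij}|\le8s(1+sW)e^{2sW}\varepsilon/\rho$.*

For fixed $s,W,\rho,\alpha$, this is $O(\sqrt{(\log d)/n})$.

### 4.3 Discussion on Optimality

The trajectory contains on the order of $mT$ events, which exceeds $n$ by the factor $\max(1,m)$. The next result shows that this factor is the unavoidable cost of not observing the parents.

**Theorem 4.6.** *Let $\mathbb X=\mathbb T^d$, and suppose that $\mu=m\,dx$ and $\rho=\bar\rho/2$ are known. In each of the following problems, for every estimator there is a kernel under which the stated error occurs with probability at least $1/4$.*

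*(a) Estimating $g(\cos jx_1)$ for $1\le j\le M$, where $M\ge2$ and $n\ge\log M$: maximum error at least $c\sqrt{(\log M)/n}$.*

*(b) Estimating $J$ in (10), where $d\ge3$ and $n\ge\log d$: maximum error at least $c\sqrt{(\log d)/n}$.*

*(c) Estimating $g\in\mathcal G_\sigma$, where $n\ge1$: total variation error at least $c(\bar\rho,\sigma,d)\,n^{-\sigma/(2\sigma+d+1)}$.*

Hence Theorem 4.1, Theorem 4.5 and the Hölder rate are optimal jointly in $T$ and $m$, in the range (8).

## 5 Limitations

We treat linear, single-type processes observed on all of $\mathbb X$. The kernel is translation invariant with bounded memory. The background is constant in time, and we do not estimate it. The constants may be very large when $\bar\rho$ is near one, and the exponent $D'$ is not optimized. Polynomial running time is proved for monomial test functions only, so for general functions Theorem 4.1 is a statistical guarantee. We report no experiments.

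## 6 Conclusions

For estimating averages over parent–child pairs, an unlabelled Hawkes trajectory is worth $T\min(1,m)$ labelled pairs, in every dimension and for every spatial background. Score matching can therefore be applied to the triggering kernel itself, where the normalizing constant cancels. It then learns high-dimensional kernels in polynomial time even when the intensity integral is NP-hard.

## A Proof of Results in Section 3

Throughout, $S=\|\mathcal C\|$ is the cluster size. It is the total progeny of a Poisson$(\rho)$ branching process, so $\mathbb ES=1/(1-\rho)$ and $\mathbb ES^4\le C$. Generation $j$ is nonempty with probability at most $\bar\rho^j$, and its time coordinates are at most $j$. In particular, all times in $\mathcal C$ lie in $[0,S]$.

### A.1 Proof of Proposition 3.1

For a graph with $d$ vertices and edge set $E$, let $f(x)=-\sum_{\{i,j\}\in E}\cos x_i\cos x_j$. This function is affine in each $\cos x_i$, so its maximum is the integer $f^*=2\,\mathrm{MaxCut}-|E|$. The energy $d^3f$ has degree two and coefficients at most $d^3$ in absolute value.

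On a cube of side $d^{-3}$ around a maximizer, $d^3f\ge d^3f^*-d^2$. Hence
$$0\le d^3f^*-\log Z\le d^2+d\log(2\pi d^3).$$
For large $d$, an approximation of $Z$ within a factor $2^d$ therefore determines $f^*$, and solves Max-Cut. ∎

### A.2 Proof of Proposition 3.2

Write $\mathcal C=\delta+\sum_y\delta_y\mathcal C_y$, where $y$ ranges over the children of the root and the $\mathcal C_y$ are independent copies of $\mathcal C$. Taking means gives $\mathbb E\mathcal C=(\delta-g)^{-1}$. The second moment formula for Poisson sums gives
$$\mathbb E[\mathcal C\check{\mathcal C}]=(\mathbb E\mathcal C)(\mathbb E\check{\mathcal C})+\int\delta_y\delta_{-y}\,\mathbb E[\mathcal C\check{\mathcal C}]\,g(dy)=\Sigma_g+\rho\,\mathbb E[\mathcal C\check{\mathcal C}].$$
This proves the first claim.

The measures $\delta$ and $\check g^j$ are carried by $\{\tau\le0\}$. Thus $L=[L']_{(0,1]}$, where $L'=\sum_jg^j/j$ satisfies $\delta-e^{-L'}=g$. Among measures carried by $\{\tau\ge0\}$, those carried by $\{\tau>1\}$ form a closed ideal. It contains $L'-L$, and hence also $e^{-L'}-e^{-L}$. ∎

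## B Proof of Results in Section 4

All random measures below are real and satisfy $\mathbb E\|\gamma\|^2<\infty$. A finite nonnegative measure $v$ is a *variance measure* for $\gamma$ if $\operatorname{Var}\gamma(F)\le v(F^2)$ for every bounded Borel $F$. The first lemma is a Hoeffding decomposition [13] for this notion.

**Lemma B.1.** *Let $\gamma_1,\dots,\gamma_k$ be i.i.d. with mean $\bar\gamma$ and variance measure $v$. Let $H$ be a real polynomial of degree at most $k$, and put $\kappa_j=H^{(j)}(\bar\gamma)/j!$. Then $H\langle\gamma_1,\dots,\gamma_k\rangle$ has mean $H(\bar\gamma)$ and variance measure*
$$\sum_{j=1}^k\binom kj^{-1}\|\kappa_j\|\,|\kappa_j|\,v^j .$$

*Proof.* Put $\xi_i=\gamma_i-\bar\gamma$ and $\xi_I=\prod_{i\in I}\xi_i$. Expanding the products and using $\binom{k-j}{l-j}/\binom kl=\binom lj/\binom kj$ gives
$$H\langle\gamma_1,\dots,\gamma_k\rangle=\sum_{j=0}^k\binom kj^{-1}\sum_{|I|=j}\kappa_j\xi_I .$$
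Tested against $F$, the terms with $I\neq\emptyset$ are centered, and terms with different $I$ are orthogonal.

Conditioning on $\xi_2,\dots,\xi_j$ gives
$$\mathbb E\big[(\xi_1\cdots\xi_j)(F)\big]^2\le\int\mathbb E\big[(\xi_2\cdots\xi_j)(F(z+\cdot))\big]^2\,v(dz).$$
By induction, $\mathbb E[\xi_I(F)]^2\le v^{|I|}(F^2)$.

Finally, $(\kappa\xi_I)(F)=\xi_I(F_\kappa)$, where $F_\kappa(z)=\int F(z+y)\kappa(dy)$. Cauchy–Schwarz gives $F_\kappa(z)^2\le\|\kappa\|\int F(z+y)^2|\kappa|(dy)$. Summing over $I$ proves the lemma. ∎

**Lemma B.2.** *Let $g$ be admissible and $a\in[\frac12,2]$. Suppose that $\|\bar\gamma-a\Sigma_g\|\le\beta$, where $e^{-c_1k}\le\beta\le c$ and $c$ is small enough. Then $\|P^{(j)}(\bar\gamma)/j!\|\le C^{j+1}$ for all $j\ge0$, and*
$$\|P(\bar\gamma)-\log(a\Sigma_g)\|+\|P'(\bar\gamma)-a^{-1}(\delta-g)(\delta-\check g)\|\le C\beta .$$

*Proof.* Let $\Phi(z,z')=\sum\Phi_{ij}z^iz'^j$ be holomorphic near the closed bidisc of radius $\rho_1$. Cauchy's estimates give $|\Phi_{ij}|\le\rho_1^{-i-j}\sup|\Phi|$, with the supremum over that bidisc. So the substitution $\Phi\mapsto\Phi(g,\check g)$ is well defined and multiplicative, and
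$$\|\Phi(g,\check g)\|\le(1-\bar\rho/\rho_1)^{-2}\sup|\Phi|.\tag{11}$$

The function $\Psi=a(1-z)^{-1}(1-z')^{-1}$ takes values in $\mathcal K_0$, and $\Psi(g,\check g)=a\Sigma_g$. Its principal logarithm is $\log a-\log(1-z)-\log(1-z')$. By (4) and (11),
$$\|P(a\Sigma_g)-\log(a\Sigma_g)\|+\|P'(a\Sigma_g)-a^{-1}(\delta-g)(\delta-\check g)\|\le Ce^{-c_1k}.\tag{12}$$

For $\zeta$ outside the interior of $\mathcal K$, apply (11) to $(\zeta-\Psi)^{-1}$. This gives $\|(\zeta\delta-a\Sigma_g)^{-1}\|\le C$. For small $\beta$, a Neumann series shows that $(\zeta\delta-\bar\gamma)^{-1}$ exists, has norm at most $2C$, and is within $2C^2\beta$ of $(\zeta\delta-a\Sigma_g)^{-1}$. The spectrum of $\bar\gamma$ therefore lies inside $\mathcal K$, and
$$\frac{P^{(j)}(\bar\gamma)}{j!}=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal K}P(\zeta)\,(\zeta\delta-\bar\gamma)^{-j-1}\,d\zeta .$$
Since $|P|\le C$ on $\mathcal K$, the first claim follows. Comparing with the same formula for $a\Sigma_g$ gives $\|P^{(j)}(\bar\gamma)-P^{(j)}(a\Sigma_g)\|\le C\beta$ for $j=0,1$. Now use (12). ∎

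**Lemma B.3.** *Let $g$ be admissible, $a\in[\frac12,2]$, and $e^{-c_1k}\le\beta\le c/k^3$ with $c$ small enough. Let $\gamma_{ij}$ be any i.i.d. random measures whose mean $\bar\gamma$ and variance measure $v$ satisfy*
$$\|\bar\gamma-a\Sigma_g\|\le\beta,\qquad\|[v]_{[-2,2]}\|\le\beta,\qquad\|v\|\le k\beta.\tag{13}$$
*Then $\tilde g$ in (6) satisfies $\mathbb E[\tilde g(F)-g(F)]^2\le C\beta/k^2$ whenever $|F|\le1$.*

*Proof.* Apply Lemma B.1 with $H=P$, and restrict to $(0,1]$. By Lemma B.2, the mean $\bar L$ of $L_i$ is within $C\beta$ of the measure $L$ of Proposition 3.2.

By the same lemma, $\kappa_1=P'(\bar\gamma)$ has norm at most $C$, and $|\kappa_1|$ has mass at most $C\beta$ outside $\{|\tau|\le1\}$. Hence
$$\big\|[\,|\kappa_1|v\,]_{(0,1]}\big\|\le C\|[v]_{[-2,2]}\|+C\beta\|v\|\le C\beta .$$
So $L_i$ has a variance measure of mass at most
$$\frac{C\beta}k+\sum_{j\ge2}(Ck\beta)^j\le\frac{C\beta}k ,$$
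where we used $\beta\le c/k^3$.

The $L_i$ are i.i.d., so we may apply Lemma B.1 again with $H=Q$. Here $\|\bar L\|\le C$, so $\|Q^{(j)}(\bar L)\|\le e^{\|\bar L\|}\le C$ for all $j$. Thus
$$\operatorname{Var}\tilde g(F)\le C\sum_{j=1}^k\binom kj^{-1}\Big(\frac{C\beta}k\Big)^j\le\frac{C\beta}{k^2}.$$
Also, $\|Q(\bar L)-(\delta-e^{-L})\|\le C\beta+Ce^{-k}\le C\beta$. By Proposition 3.2, the squared bias is at most $C\beta^2\le C\beta/k^2$. ∎

### B.1 Proof of Theorem 4.1

Put $w_*=w\min(1,m)$, so that $w\ge w_*\ge n/(6Bk^2)$. By (8), taking $C_0$ large makes $w_*$ exceed any prescribed multiple of $\log^3(3+T+m)$, and hence of $k^3$.

**Step 1: independent windows.** Delete from each window the events whose immigrant ancestor arrived before the start of that window's block. The modified windows are i.i.d.

An immigrant arriving $t$ time units before a window reaches it with probability at most $\bar\rho^t$. There are at most $T$ windows. So the probability that any event is deleted is at most
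$$Tm\int_w^\infty\bar\rho^t\,dt\le1/T .$$
From now on we use the modified windows.

Let $\chi$ be the restriction to $[0,w]\times\mathbb X$ of $\mathcal C$ shifted by $(t,y)$. Let $\Pi$ be the measure on such $\chi$ induced by $dt\,\mu(dy)\,\mathbb P(d\mathcal C)$, with $t\in[-w,w]$. A window is the sum of the points $\chi$ of a Poisson process with intensity $\Pi$. We use the following observation. For $z,z'\in\mathcal C$, the shifts $t$ that put both points in the window form a set of length between $w-S$ and $w$.

**Step 2: normalization.** By this observation, the mean of $\|N_0\|$ lies between $mw\,\mathbb ES-m\,\mathbb ES^2$ and $mw\,\mathbb ES$. Its variance is at most $2mw\,\mathbb ES^2$. Chebyshev's inequality gives
$$a:=\frac{mw}{(1-\rho)\nu}\in[\tfrac12,2]$$
with probability at least $1-C/w_*\ge7/8$. Condition on such an $N_0$. The $\gamma_{ij}$ are then i.i.d., and $\nu\ge mw/2$.

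**Step 3: the mean.** We can write $Y_{ij}=\sum_\chi\epsilon_\chi\chi$, where the $\chi$ form a Poisson process with intensity $2\Pi$ and the $\epsilon_\chi$ are independent uniform signs. Then
$$Y_{ij}\check Y_{ij}=\sum_\chi\chi\check\chi+\sum_{\chi\ne\chi'}\epsilon_\chi\epsilon_{\chi'}\,\chi\check\chi'.\tag{14}$$
The second sum has conditional mean zero given the $\chi$. Hence $\bar\gamma=\nu^{-1}\int[\chi\check\chi]_{[-k,k]}\,d\Pi$.

Differences within a cluster do not depend on $(t,y)$. A time difference exceeding $k$ requires generation $k$ to be nonempty. The observation, Proposition 3.2 and Cauchy–Schwarz therefore give
$$\|\bar\gamma-a\Sigma_g\|\le\frac{mw}\nu\Big(\frac{\mathbb ES^3}w+(\mathbb ES^4)^{1/2}\bar\rho^{k/2}\Big)\le\frac Cw.\tag{15}$$

**Step 4: the variance.** Let $F$ vanish outside $\{|\tau|\le k\}$, and put $f(\chi,\chi')=(\chi\check\chi')(F)$. The two sums in (14) are uncorrelated. The variance formula for Poisson sums handles the first. For the second, average over the signs and then use the formula for sums over distinct Poisson pairs. The result is
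$$\operatorname{Var}\,(Y_{ij}\check Y_{ij})(F)\le2\int f(\chi,\chi)^2\,d\Pi+8\iint f(\chi,\chi')^2\,d\Pi\,d\Pi .$$
Since $f(\chi,\chi')^2\le\|\chi\|\|\chi'\|\,(\chi\check\chi')(F^2)$, a variance measure for $\gamma_{ij}$ is
$$v=\nu^{-2}\Big[\int\|\chi\|^2\chi\check\chi\,d\Pi+2\psi\check\psi\Big]_{[-k,k]},\qquad\psi=\int\|\chi\|\,\chi\,d\Pi .$$
The first integral has mass at most $2mw\,\mathbb ES^4$. The time marginal of $\psi$ is carried by $[0,w]$ and has density at most $m\,\mathbb ES^2$. So for $h\ge1$,
$$\|[v]_{[-h,h]}\|\le C\Big(\frac1{mw}+\frac hw\Big)\le\frac{Ch}{w_*}.\tag{16}$$

**Step 5: conclusion.** By (15) and (16), condition (13) holds with $\beta=C/w_*$. For large $C_0$ we also have $e^{-c_1k}\le1/T\le\beta\le c/k^3$. Lemma B.3 bounds the conditional mean squared error by $C/(k^2w_*)\le CB/n$.

By Chebyshev's inequality and Step 2, for large $C_1$ each group satisfies $|\tilde g(F)-g(F)|\le\varepsilon$ with probability at least $3/4$. The groups are independent, so by Hoeffding's inequality the median fails with probability at most $e^{-B/8}\le\alpha/|\mathcal F|$. Take a union bound over $\mathcal F$, and add the probability $1/T$ from Step 1. ∎

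### B.2 Proof of Corollary 4.2

Choose $F_{ij}$ with values in $\{-1,1\}$ such that $(g_i-g_j)(F_{ij})=\|g_i-g_j\|$, and let $\mathcal F=\{F_{ij}\}$. Let $\hat\jmath$ minimize $\Delta_j=\max_{F\in\mathcal F}|g_j(F)-\hat g(F)|$. On the event of Theorem 4.1, for every $j$,
$$\|g_{\hat\jmath}-g_j\|\le\Delta_{\hat\jmath}+\Delta_j\le2\Delta_j\le2\|g_j-g\|+2\varepsilon .$$
The triangle inequality finishes the proof. ∎

### B.3 Proof of Proposition 4.3

**Accuracy.** The measure $g_\eta=\mathrm{rd}\,g$ is admissible. Rounding commutes with shifts by points of $\eta\mathbb Z\times\mathbb X$, and it moves each point by less than $\eta$ in time. So for $\kappa\in\{g,\check g\}$ and any finite measure $\xi$, condition (9) gives
$$\|\mathrm{rd}(\xi\kappa)-(\mathrm{rd}\,\xi)(\mathrm{rd}\,\kappa)\|\le V\eta\|\xi\|\le\|\xi\|/T .$$

By (9), the time marginal of $g$ has no atoms. Hence $\mathrm{rd}\,\check g=\delta_{(\eta,0)}\check g_\eta$, where $\check g_\eta$ is the reflection of $g_\eta$. This is within $1/T$ of $\check g_\eta$. Induction on $i+j$ yields
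$$\|\mathrm{rd}(g^i\check g^j)-g_\eta^i\check g_\eta^j\|\le2(i+j)\bar\rho^{\,i+j-1}/T .$$
Summing, $\|\mathrm{rd}\,\Sigma_g-\Sigma_{g_\eta}\|\le C/T$.

The rounded $\gamma_{ij}$ have mean $\mathrm{rd}\,\bar\gamma$ and variance measure $\mathrm{rd}\,v$. By (15) and (16), they satisfy (13) for the kernel $g_\eta$, with $\beta=C/w_*$. Step 5 thus applies to $g_\eta$, and we fix $C_0,C_1$ large enough for both versions. For a monomial containing $\tau^j$, we have $|g_\eta(F)-g(F)|\le j\eta\le j/T$.

**Cost.** For a frequency $\omega$, the map $\kappa\mapsto\int e^{\mathrm i\omega\cdot x}\kappa(\cdot,dx)$ preserves convolution and commutes with restriction in time. It sends each rounded $\gamma_{ij}$ to a complex vector of length $O(k/\eta)$, computed by summing over pairs of events.

The sums over $|I|=j$ in a U-statistic are the coefficients of $u^j$ in $\prod_i(\delta+u\gamma_i)$. They are obtained by $O(k^2)$ convolutions of vectors of length $O(k^2/\eta)$. There are $B(k+1)$ U-statistics per frequency. The required values are the real and imaginary parts of the output vectors summed against $\tau^j$. ∎

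### B.4 Proof of Theorem 4.4

Here $C_D$ denotes constants depending only on $D$. Put $q=q_{\theta^*}$ and $U=DrW$, so that $|\partial_i\log q|\le U$ for all $i$. Let $\|\cdot\|_q$ be the norm of $L^2(q)$. Let $\mathcal V_D$ be the complex span of the functions $\tau^je^{\mathrm i\omega\cdot x}$ with $j\le D$ and $\|\omega\|_1\le D$.

**Lemma B.4.** *Every coefficient of $f\in\mathcal V_D$ has modulus at most $(2dU)^{C_D}\|f\|_q$.*

*Proof.* We first show that $\|\partial_if\|_q\le C_DU\|f\|_q$. Fix the other coordinates, and cut the range of coordinate $i$ into $\lceil2\pi U\rceil$ equal intervals. On each interval, $q$ varies by a factor of at most $e$.

Rescale one interval to $[0,1]$. There $f$ is either a polynomial of degree at most $D$, or a solution of $\prod_{|j|\le D}(\partial-\mathrm ij\ell)f=0$ for some $\ell\in[0,1]$. In both cases $\|f'\|_{L^2[0,1]}\le C_D\|f\|_{L^2[0,1]}$. In the second case this holds because the ratio is continuous in $\ell$ and in the initial data, normalized to unit length, and these range over a compact set. Scaling back, summing and integrating proves the inequality.

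Now write $f=\sum_\omega f_\omega(\tau)e^{\mathrm i\omega\cdot x}$. For distinct frequencies, $\|\omega'-\omega\|_2^2\in\{1,\dots,4D^2\}$. Hence
$$f_\omega(\tau)e^{\mathrm i\omega\cdot x}=\prod_{l=1}^{4D^2}\Big(1-\frac1l\sum_{i=1}^d(-\mathrm i\partial_i-\omega_i)^2\Big)f .$$
Since $\mathcal V_D$ is closed under differentiation, the first inequality gives $\|f_\omega^{(l)}\|_q\le(2dU)^{C_D}\|f\|_q$ for $0\le l\le D$. By Taylor's formula at any $\tau\in[0,1]$, each coefficient of $f_\omega$ has modulus at most $\sum_{l\le D}|f_\omega^{(l)}(\tau)|$. Take $L^2(q)$ norms. ∎

**Conditioning.** For $u\in\mathbb R^r$, let $f=u^\top\phi$. Since $0\le h_i\le1$,
$$u^\top\Gamma u\ge\rho\sum_{i=0}^d\|h_i\partial_if\|_q^2 .$$
Each coordinate of $u$ is bounded by $C_D$ times the largest coefficient of the functions $h_i\partial_if\in\mathcal V_{D+1}$. For $\omega\ne0$, use an index $i$ with $\omega_i\ne0$. For $\omega=0$, use that $f_0\mapsto h_0f_0'$ is injective on polynomials of degree at most $D$ without constant term. Lemma B.4, applied with degree $D+1$, gives
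$$\lambda_{\min}(\Gamma)\ge\rho\,(2dW)^{-C_D}.$$

**Time regularity.** The time marginal $\bar q$ of $q$ has integral one and a $U$-Lipschitz logarithm. Thus $\bar q(0),\bar q(1)\le U/(1-e^{-U})\le2U$. Extend $q$ by zero outside $(0,1]$. Its variation in time, integrated over $x$, is at most $U+\bar q(0)+\bar q(1)\le5U$. This proves (9) with $V=5U$.

**Error.** Each entry of $\phi$ involves at most $D$ spatial coordinates. So each integrand in (3) is a combination of monomials whose coefficients have absolute sum at most $C_D$. By Proposition 4.3 and $1/T\le\varepsilon$, all entries of $\hat\Gamma-\Gamma$ and $\hat b-b$ are at most $C_D\varepsilon$ in absolute value.

For large $D'$, the hypothesis gives $\|\hat\Gamma-\Gamma\|_{\rm op}\le rC_D\varepsilon\le\lambda_{\min}(\Gamma)/2$. Since $\Gamma\theta^*+b=0$,
$$\|\hat\theta-\theta^*\|_1\le\sqrt r\,\big\|\hat\Gamma^{-1}(\hat\Gamma\theta^*+\hat b)\big\|_2\le\frac{2C_D\,r(rW+1)\,\varepsilon}{\lambda_{\min}(\Gamma)} .$$

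Finally, $\partial_{\theta_j}q_\theta=(\phi_j-\mathbb E_\theta\phi_j)q_\theta$ has $L^1$ norm at most $2$. Therefore $\|\hat\rho q_{\hat\theta}-g\|\le\varepsilon+2\|\hat\theta-\theta^*\|_1$. Enlarging $D'$ proves the bound. The running time follows from Proposition 4.3, the bound $B\le T$ implied by (8), and one linear solve of size $r$. ∎

### B.5 Proof of Theorem 4.5

Fix $i$ and drop the superscript. Integration by parts in $x_i$ gives $\Gamma J_i=b$. A product of two sines is half a difference of two cosines, so by Proposition 4.3 all entries of $\Gamma$ and $b$ are estimated within $\varepsilon$.

Thus $J_i$ is feasible, and $\|\hat J_i\|_1\le\|J_i\|_1\le sW$. This implies that $\Delta=\hat J_i-J_i$ has at least half of its $\ell_1$ norm on the support of $J_i$. Consequently
$$\|\Delta\|_1\le2s\|\Delta\|_\infty,\qquad\|\Gamma\Delta\|_\infty=\|\Gamma\hat J_i-b\|_\infty\le2(1+sW)\varepsilon .$$

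Fix $j\ne i$. Given the other spatial coordinates, $x_j$ has density at least $e^{-2sW}$. As a function of $x_j$, the sum $\sum_l\Delta_l\sin(x_i-x_l)$ equals $\Delta_j\sin(x_i-x_j)$ plus a constant. Its conditional second moment is therefore at least $e^{-2sW}\Delta_j^2/2$. Hence
$$\tfrac12\rho e^{-2sW}\|\Delta\|_\infty^2\le\Delta^\top\Gamma\Delta\le\|\Delta\|_1\|\Gamma\Delta\|_\infty\le4s(1+sW)\varepsilon\|\Delta\|_\infty .\qquad∎$$

### B.6 Proof of Theorem 4.6

Let $u\ge-1$ be a bounded function on $(0,1]\times\mathbb T^d$ with $\int u(\tau,x)\,dx=0$ for every $\tau$, extended by zero. Let $\mathbb P_u$ and $\lambda_u$ be the law and the intensity for the kernel with density $\rho(1+u)$ on $(0,1]\times\mathbb T^d$. We claim that
$$\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_0)\le Cn\|u\|_2^2.\tag{17}$$

The point process likelihood formula [7, Chapter 7] and the inequality $\log y\le y-1$ give
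$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)=\mathbb E_u\int_0^T\!\!\int\Big(\lambda_u\log\frac{\lambda_u}{\lambda_0}-\lambda_u+\lambda_0\Big)\,dx\,dt\le\mathbb E_u\int_0^T\!\!\int\frac{(\lambda_u-\lambda_0)^2}{\lambda_0}\,dx\,dt .$$
The numerator vanishes unless an event occurred in the preceding unit of time. In that case $\lambda_0\ge m+\rho\ge\rho\max(1,m)$.

Moreover, $\lambda_u-\lambda_0=\rho\sum_iu(t-t_i,x-x_i)$ is a Poisson sum over clusters. Each cluster contributes mean zero, because its root has a uniform location. Its contribution has $L^2(dt\,dx)$ norm at most $\rho S\|u\|_2$, and $mT$ clusters are expected. So the expected integral of the numerator is at most $mT\rho^2\,\mathbb ES^2\,\|u\|_2^2$. Since $mT/\max(1,m)=n$, this proves (17).

We now use the following form of [24, Theorem 2.5]. Suppose that hypotheses $0,\dots,M$, with $M\ge2$, are pairwise at distance at least $2\Delta$, and that $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{16}\log M$ for all $j$. Then every estimator has error at least $\Delta$, with probability at least $1/4$, under one of them. In each case below, hypothesis $0$ is $u=0$.

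(a) Take $u_j=h\cos(jx_1)$ with $h=c\sqrt{(\log M)/n}$. The target vectors are $\rho h/2$ apart in maximum norm.

(b) For $2\le j\le d$, take $1+u_j$ to be the probability density proportional to $e^{h\cos(x_1-x_j)}$, with $h=c\sqrt{(\log d)/n}$. Then $\|u_j\|_\infty\le Ch$, and the coupling matrices are $h$ apart. These kernels satisfy (9) with $V=2$.

(c) Let $1/h=\lceil8n^{1/(2\sigma+d+1)}\rceil$, and cut the domain into $h^{-(d+1)}$ equal boxes. In each box, place a rescaled copy of a fixed smooth, compactly supported bump with zero spatial mean and amplitude $c'h^\sigma$. The Varshamov–Gilbert bound [24, Lemma 2.9] gives $M\ge2^{h^{-(d+1)}/8}$ sets of boxes which, together with the empty set, pairwise differ in at least an eighth of the boxes. Let $u_j$ be the sum of the bumps in the $j$th set. For small $c'=c'(\bar\rho,\sigma,d)$, the kernels lie in $\mathcal G_\sigma$ and are separated by a constant multiple of $h^\sigma$. Also, $n\|u_j\|_2^2\le c'^2h^{-(d+1)}$.

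In all three cases, (17) gives the required divergence bound once the constant is small enough. ∎
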